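# Finite-Time Parameter Estimation in Networks with Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents on a strongly connected directed network estimate a $d$-dimensional parameter by geometric averaging of beliefs. Rahnama Rad and Tahbaz-Salehi showed that, for smooth log-concave likelihoods, the mode of each belief is consistent and asymptotically normal. We prove a finite-time bound for the mean of the belief, assuming of the model only that the likelihoods and a common prior are log-concave in the parameter. With suitable gains and time-averaged log-beliefs, the squared Hellinger risk, summed over all observation models, is at most $K(d+x)/t$ for all parameters outside a set of prior mass $e^{-x}$. This holds once $t$ exceeds a multiple of the network's hitting time. The constant $K$ is universal, and no centralized estimator improves on the order $d/t$ over this class. For linear regression with log-concave noise and a uniform prior, no parameter has to be excluded. In general the exceptional set cannot be removed, and the mode satisfies no such bound. In models that are differentiable in quadratic mean, with nonsingular total information, the same estimator is asymptotically efficient.**

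## I. Introduction

When no member of a network can identify a parameter from its own measurements, estimation depends on communication. Rahnama Rad and Tahbaz-Salehi [1] let each agent multiply the likelihood of its newest signal by a geometric mean of its neighbors' beliefs. Under concavity, smoothness and moment conditions on the log-likelihoods, they proved that the mode of every belief is consistent and asymptotically normal, and that it is efficient when the weights are doubly stochastic. These are limit theorems for a fixed regular model. They do not say how many observations suffice, or what happens when the likelihoods have kinks or parameter-dependent supports.

This paper addresses both questions. We keep the recursion of [1], start it from a common log-concave prior, and report the mean of the belief. Of the regularity conditions in [1] we retain only concavity. Let $h_j$ be the Hellinger distance in the model of agent $j$. We show that, for suitable gains and an averaging window as long as the network's hitting time, each agent $i$ satisfies

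$$\mathbb E_{\theta^*}\sum_{j=1}^n h_j^2(\hat\theta_{i,t},\theta^*)\le K\,\frac{d+x}{t}$$

after four window lengths, for all $\theta^*$ outside a set of prior mass $e^{-x}$. The constant depends neither on the model nor on the network, and there is no logarithmic factor. A weighted version of the bound holds without a window. The change of estimator is necessary: at any prescribed time, the mode can have almost maximal risk in a smooth two-dimensional model. The change costs nothing asymptotically, since in regular models the mean has the limit law found in [1].

Among later studies of this recursion, [2] and [3] give rates for finite parameter sets. The closest work is that of Nedić, Olshevsky, and Uribe [4] and of Wu and Uribe [5]. The former prove finite-time concentration on compact parameter sets through Hellinger coverings. The latter prove contraction rates and Bernstein–von Mises theorems under prior-mass and regularity conditions. Both use doubly stochastic weights. Their arguments reach models that are not log-concave, but their bounds involve model-dependent quantities that ours avoids. Kar and Moura [6] obtain asymptotic efficiency for exponential families. The correction of imbalance by gains inversely proportional to centrality is taken from Huang and Wang [7].

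We do not know of an earlier bound of this kind even for one agent. Standard bounds for Bayesian and tempered posteriors involve prior mass or entropy [8], [9], and the analysis of posterior means in [10] uses further regularity. The $\rho$-estimators of [11] have robust Hellinger bounds at every parameter, under entropy or VC conditions that we do not impose.

Our proof controls the total effect of deleting single observations, in the spirit of counting support constraints in convex programs [12]. It also uses a randomization related to offset Rademacher averages [13], and it passes from a belief to its mean by Grünbaum's inequality, as [14] does for classifiers. One step uses the Kannan–Lovász–Simonovits (KLS) inequality, proved in the recent preprints [15], [16]. If only Klartag's earlier bound [17] is used, all our upper bounds hold with an extra factor $\log(2d)$.

Section II sets up the model. Section III contains the finite-time bound, and Section IV the limit law. Section V treats optimality and the role of the network, and Section VI concludes.

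## II. The Model

### A. Agents and Observations

There are $n$ agents and an unknown parameter $\theta^*$ in a convex Borel set $\Theta\subseteq\mathbb R^d$ with nonempty interior. At time $t\ge1$, agent $j$ receives a signal $s_t^j$ with density $\ell_j(\cdot|\theta^*)$ relative to a $\sigma$-finite measure. Signals are independent across agents and times.

*Assumption (LC):* Each $\ell_j(s|\theta)$ is jointly measurable and is log-concave in $\theta$ for every $s$. The agents share a log-concave prior density $\pi$ that is positive exactly on $\Theta$.

Likelihoods may vanish or be discontinuous, and we extend them by zero outside $\Theta$. Errors are measured by

$$h_j^2(\theta,\theta^*)=1-\int\sqrt{\ell_j(s|\theta)\,\ell_j(s|\theta^*)}\,ds .$$

This loss requires no identifiability assumption. We write $\mu[\varphi]=\int\varphi\,d\mu$ and identify measures on $\mathbb R^d$ with their densities. The letters $K$ and $c$ denote positive universal constants that may change between occurrences.

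### B. Network Structure

Agent $i$ gives weight $w_{ij}$ to agent $j$, with $w_{ij}=0$ if it does not hear from $j$.

*Assumption (C):* The matrix $W=[w_{ij}]$ is row stochastic and irreducible, with positive diagonal.

Let $z$ be the stationary distribution of $W$. Let $T$ be the largest expected time that the Markov chain $W$ takes to reach one state from another, with $T=0$ if $n=1$.

### C. Belief Dynamics and Estimates

Starting from $\nu_{i,0}=\log\pi$, log-beliefs follow the rule of [1]:

$$\nu_{i,t+1}(\theta)=\lambda_i\log\ell_i(s_{t+1}^i|\theta)+\sum_jw_{ij}\nu_{j,t}(\theta). \tag{1}$$

Here $\lambda_i>0$ is a gain. We omit normalizing constants and terms of weight zero. Fix an integer window $L\ge1$. For $t\ge L$, define a probability density and its mean by

$$\mu_{i,t}\propto\exp\Big(\frac1L\sum_{t'=t-L+1}^t\nu_{i,t'}\Big),\qquad \hat\theta_{i,t}=\int\theta\,\mu_{i,t}(\theta)\,d\theta .$$

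For $L=1$, $\mu_{i,t}$ is the belief of [1]. A longer window requires no additional messages. Iterating (1) gives

$$\mu_{i,t}(\theta)\propto\pi(\theta)\prod_{j=1}^n\prod_{\tau=1}^t\ell_j(s_\tau^j|\theta)^{\alpha_{j\tau}},\qquad \alpha_{j\tau}=\frac{\lambda_j}{L}\sum_{t'=\max(\tau,\,t-L+1)}^t[W^{t'-\tau}]_{ij}. \tag{2}$$

Put $a_j=\lambda_jz_j$. We restrict the gains as follows.

*Assumption (G):* For every $j$, $\ \lambda_j\min\{1,\,z_j(1+T/L)\}\le1/2$.

In particular, any common gain $\lambda\le1/2$ is allowed.

Call $\theta^*\in\Theta$ *admissible* if, almost surely under $\theta^*$, the marginal likelihood of every finite set of signals lies in $(0,\infty)$. Almost every parameter is admissible, because the marginal likelihood is the density of those signals when $\theta^*$ is drawn from $\pi$. At an admissible parameter, a product such as (2) with exponents in $[0,1]$ can be normalized, since $\ell^\alpha\le1+\ell$.

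## III. Consistency in Finite Time

We need four lemmas, whose proofs are in the Appendix. The first contains all that we use about the network.

*Lemma 1:* Under (C) and (G), the weights in (2) satisfy $\alpha_{j\tau}\le1/2$ and $\sum_\tau\alpha_{j\tau}\ge a_j(t-L-T)$.

The second is a known property of log-concave densities; see [18].

*Lemma 2:* A log-concave probability density $p$ on $\mathbb R^d$ satisfies

$$p\big[(\sup p/p)^{1/2}\big]\le2^d,\qquad p\big[\log(\sup p/p)\big]\le d .$$

The third is the main step. It compares how well a belief fits its observations with how well it fits each one after that observation has been deleted. Let $q(u)=\min\{u^2,|u|\}$.

*Lemma 3:* Let $u_0,\dots,u_m:\mathbb R^d\to(-\infty,\infty]$ be convex, with sum $U$. Suppose that $\mu\propto e^{-U}$ and $\mu_{-k}\propto\exp(-\sum_{l\ne k}u_l)$, for $1\le k\le m$, are probability densities. Then

$$\sum_{k=1}^m\mu_{-k}[\min\{u_k,1\}]\le\sum_{k=1}^m\mu[u_k]+K\Big(d+\sum_{k=1}^m\mu[q(u_k)]\Big).$$

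The fourth transfers a bound from a belief to its mean.

*Lemma 4:* If $\mu$ is a log-concave probability density with mean $\bar\theta$, and $g:\mathbb R^d\to[0,\infty)$ is log-concave, then $\mu[g]\le g(\bar\theta)+K\mu[(1-g)^2]$.

We first combine these lemmas for arbitrary deterministic weights. Consider independent signals $s_1,\dots,s_m$ with likelihoods $\ell_k$ and weights $\alpha_k\in(0,1/2]$. For $S\subseteq\{1,\dots,m\}$, let $p_S$ be the ordinary posterior given the signals in $S$, and put

$$\Lambda_S=\log\frac{\sup p_S}{p_S(\theta^*)} .$$

The supremum can be taken over rational points, so $\Lambda_S$ is measurable. Let $R$ be a random set, independent of the signals, that contains each $k$ independently with probability $\alpha_k$. Define

$$\Gamma(\theta^*)=\log\mathbb E_{\theta^*}\big[e^{\Lambda_\emptyset/2}+e^{\Lambda_R/2}\big].$$

*Proposition 1:* Under (LC), at every admissible $\theta^*$, the mean $\bar\theta$ of $\mu\propto\pi\prod_k\ell_k(s_k|\cdot)^{\alpha_k}$ satisfies

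$$\sum_k\alpha_k\,\mathbb E_{\theta^*}h_k^2(\bar\theta,\theta^*)\le K\big(d+\Gamma(\theta^*)\big).$$

*Proof:* Write $\mathbb E=\mathbb E_{\theta^*}$ and $H_k=h_k^2(\cdot,\theta^*)$. Set

$$f_k=\log\frac{\ell_k(s_k|\theta^*)}{\ell_k(s_k|\cdot)},\qquad g_k=e^{-f_k/2},\qquad u_k=\alpha_kf_k,\qquad u_0=\log\frac{\pi(\theta^*)}{\pi}.$$

For fixed $\theta$ we have $\mathbb Eg_k(\theta)^2\le1$. Hence

$$\mathbb E[1-g_k(\theta)]=H_k(\theta),\qquad \mathbb E(1-g_k(\theta))^2\le2H_k(\theta). \tag{3}$$

Since $U(\theta^*)=0$, Lemma 2 gives $\mu[U]\le d$. Also $-u_0\le\Lambda_\emptyset\le2\Gamma$. Therefore

$$\sum_{k\ge1}\mu[u_k]\le d+2\Gamma . \tag{4}$$

*Step 1: the observed signals.* For $\alpha\le1/2$, convexity of the exponential gives

$$1-\alpha+\alpha e^{-f/2}\ge\tfrac12(1+e^{-\alpha f})=e^{-\alpha f/2}\cosh(\alpha f/2).$$

Fix the signals and a point $\theta$ with $U(\theta)<\infty$. We have $\Lambda_R\ge-u_0(\theta)-\sum_{k\in R}f_k(\theta)$. Averaging over $R$ alone yields

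$$\mathbb E_R\,e^{\Lambda_R/2}\ge e^{-U(\theta)/2}\prod_{k\ge1}\cosh\big(u_k(\theta)/2\big).$$

Take logarithms, integrate against $\mu$, and apply Jensen's inequality to the expectation over the signals. Since $q(u)\le K\log\cosh(u/2)$, we obtain

$$\mathbb E\sum_{k\ge1}\mu[q(u_k)]\le K(d+\Gamma). \tag{5}$$

*Step 2: deleting a signal.* We have $2\alpha_k(1-g_k)\le\min\{u_k,1\}$, and $\mu_{-k}$ is independent of $s_k$. Thus Lemma 3 and (3)–(5) give

$$\sum_k\alpha_k\,\mathbb E\mu_{-k}[H_k]\le K(d+\Gamma). \tag{6}$$

*Step 3: restoring it.* Let $\chi=g_k^{\alpha_k}$ and $y=\chi/\|\chi\|$, with norms in $L^2(\mu_{-k})$. Then $\mu=y^2\mu_{-k}$, and

$$\|y-1\|\le2\|\chi-1\|\le2\|g_k-1\| .$$

Using $y^2\le2+2(y-1)^2$ and $0\le H_k\le1$, we get

$$\mu[H_k]\le2\mu_{-k}[H_k]+8\mu_{-k}[(1-g_k)^2].$$

By (3), it follows that $\mathbb E\mu[H_k]\le18\,\mathbb E\mu_{-k}[H_k]$.

*Step 4: passing to the mean.* Apply Lemma 4 to the function $g_k$ formed from an independent copy of $s_k$, and average over that copy. By (3), $H_k(\bar\theta)\le K\mu[H_k]$. Together with Step 3 and (6), this proves the claim. ∎

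We can now state the main result. Define the risk of agent $i$ by

$$\mathcal R_{i,t}(\theta^*)=\mathbb E_{\theta^*}\sum_{j=1}^na_j\,h_j^2(\hat\theta_{i,t},\theta^*).$$

*Theorem 1:* Suppose that (LC), (C) and (G) hold, and let $t\ge2(L+T)$. For every agent $i$ and every $x\ge0$, there is a set $\mathcal X\subseteq\Theta$, which may depend on $i$ and $t$, such that $\pi(\mathcal X)\le e^{-x}$ and

$$\mathcal R_{i,t}(\theta^*)\le K\,\frac{d+x}{t}\qquad\text{for all }\theta^*\in\Theta\setminus\mathcal X .$$

Moreover, $\int\mathcal R_{i,t}\,d\pi\le Kd/t$.

*Proof:* Apply Proposition 1 to the signals of positive weight in (2). By Lemma 1, these weights are at most $1/2$, and those of agent $j$ sum to at least $a_jt/2$. So at every admissible parameter,

$$\mathcal R_{i,t}(\theta^*)\le K\big(d+\Gamma(\theta^*)\big)/t . \tag{7}$$

Now draw $\theta^*$ from $\pi$. Given the signals in a fixed set $S$, it has the log-concave density $p_S$. Lemma 2 therefore gives

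$$\int\mathbb E_{\theta^*}e^{\Lambda_S/2}\,\pi(d\theta^*)\le2^d . \tag{8}$$

Hence $\int e^\Gamma d\pi\le2^{d+1}$. Let $\mathcal X$ consist of the inadmissible parameters and those with $\Gamma>(d+1)\log2+x$. Markov's inequality proves the first assertion, and Jensen's inequality proves the second. ∎

The choice $x=d$ excludes a set of prior mass $e^{-d}$ and changes only the constant. The choice $x=2\log t$ and the Borel–Cantelli lemma show that, for almost every $\theta^*$, the risk is at most $K(d+\log t)/t$ for all large $t$. The exceptional set disappears when $\Gamma$ can be bounded directly, as in the next theorem.

*Theorem 2:* In the setting of Theorem 1, suppose that each signal is a pair $(X,y)$ with $y=X\theta^*+\xi$. Here the law of $(X,\xi)$ may depend on the agent but not on $\theta^*$, and $\xi$ has a log-concave density given the matrix $X$. Then, for every $\theta^*\in\Theta$,

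$$\mathcal R_{i,t}(\theta^*)\le\frac Kt\Big(d+\log\frac{\sup\pi}{\pi(\theta^*)}\Big).$$

In particular, a uniform prior on a bounded $\Theta$ gives $\sup_{\Theta}\mathcal R_{i,t}\le Kd/t$.

*Proof:* Almost surely, each likelihood is bounded on $\Theta$ and positive near $\theta^*$. So every parameter is admissible.

Define the regression model on all of $\mathbb R^d$. Let $M_{S,r}$ be the supremum over $|v|\le r$ of the log-likelihood ratio of $\theta^*+v$ to $\theta^*$, based on the signals in $S$. Its law does not depend on $\theta^*$. Apply (8) to the uniform prior on a ball of radius $r'>r$, retaining only parameters at distance at least $r$ from the boundary. This gives

$$(1-r/r')^d\,\mathbb Ee^{M_{S,r}/2}\le2^d .$$

Letting $r'\to\infty$ and then $r\to\infty$ shows that $\mathbb Ee^{M_{S,\infty}/2}\le2^d$. For the original prior, $\Lambda_S\le\Lambda_\emptyset+M_{S,\infty}$. Thus $\Gamma\le\Lambda_\emptyset/2+\log(1+2^d)$, and (7) applies. ∎

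No moment or rank condition is placed on $X$. For standard Gaussian noise, $h_j^2(\theta,\theta^*)$ is comparable to $\mathbb E\min\{1,|X(\theta-\theta^*)|^2\}$. For scalar noise uniform on $[0,1]$, it equals $\mathbb E\min\{1,|X(\theta-\theta^*)|\}$. The same theorem therefore gives the usual error of order $\sqrt{d/t}$ in the first case and the faster order $d/t$ in the second.

## IV. Asymptotic Normality

We next check that the mean has the same limit law as the mode. The argument is the convexity method of Hjort and Pollard [19]; see Brunel [20] for related results on log-concave posteriors.

Recall that $\ell_j$ is *differentiable in quadratic mean* at $\theta^*$ if $\theta\mapsto\sqrt{\ell_j(\cdot|\theta)}$ is differentiable there as a map into $L^2$. This condition defines a score and a Fisher information matrix $\mathcal I_j$, and it allows likelihoods with kinks, such as that of Laplace noise.

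*Theorem 3:* Suppose that (LC) and (C) hold, that $L$ is fixed, and that $\theta^*\in\operatorname{int}\Theta$. Suppose also that each $\ell_j$ is differentiable in quadratic mean at $\theta^*$, and that $\mathcal I_c=\sum_j\mathcal I_j$ is nonsingular. Then $\hat\theta_{i,t}$ is defined with probability tending to one, and

$$\sqrt t\,(\hat\theta_{i,t}-\theta^*)\xrightarrow{d}\mathcal N(0,A^{-1}BA^{-1}),\qquad A=\sum_ja_j\mathcal I_j,\quad B=\sum_ja_j^2\mathcal I_j .$$

*Proof:* Fix $v\in\mathbb R^d$, and let $f_{j\tau}$ be the log-likelihood ratio of $\theta^*$ to $\theta^*+v/\sqrt t$ at the signal $s_\tau^j$. Local asymptotic normality [21, Theorem 7.2] gives

$$-\sum_{\tau\le t}f_{j\tau}=v'Z_{j,t}-\tfrac12v'\mathcal I_jv+o_p(1),$$

where the normalized score sums $Z_{j,t}$ are independent across $j$ and converge in law to $\mathcal N(0,\mathcal I_j)$.

Differentiability in quadratic mean makes $t(e^{-f_{j1}/2}-1)^2$ uniformly integrable. Hence $t\,\mathbb P(|f_{j1}|>\varepsilon)\to0$ for every $\varepsilon>0$, and $\max_{\tau\le t}|f_{j\tau}|=o_p(1)$. Also, $\sum_\tau|\alpha_{j\tau}-a_j|$ is bounded in $t$, because $W^r$ converges geometrically to $\mathbf 1z'$. The prior is continuous at $\theta^*$. Consequently, the logarithm of (2) at $\theta^*+v/\sqrt t$, minus its value at $\theta^*$, is a concave function of $v$ of the form

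$$\Psi_t(v)=v'Z_t-\tfrac12v'Av+o_p(1),\qquad Z_t\xrightarrow{d}Z\sim\mathcal N(0,B).$$

By Skorokhod's representation, we may assume that $\Psi_t(v)\to v'Z-\frac12v'Av$ almost surely at all rational $v$. Concavity makes this convergence uniform on compact sets [22, Theorem 10.8]. Since $A$ is positive definite, there is an $r$ such that eventually $\Psi_t\le-1$ on the sphere $|v|=r$. As $\Psi_t(0)=0$, concavity gives $\Psi_t(v)\le-|v|/r$ outside that sphere. By dominated convergence, the mean of the density proportional to $e^{\Psi_t}$ tends to $A^{-1}Z$. ∎

For a common gain, $A^{-1}BA^{-1}$ is the covariance matrix of [1, Theorem 2].

## V. Estimator Efficiency and Network Topology

The network enters Theorem 1 through the coefficients $a_j$ and the waiting time. With $L=1$, a common gain $\lambda=1/2$ and doubly stochastic $W$, the theorem controls the average of the $n$ losses. A window allows larger gains, and the same bound then controls their sum.

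*Theorem 4:* Suppose that (LC) and (C) hold. Take $\lambda_j=1/(4z_j)$ and a fixed integer $L\ge\max\{T,1\}$.

(i) For every agent $i$, every $t\ge4L$ and every $x\ge0$,

$$\mathbb E_{\theta^*}\sum_jh_j^2(\hat\theta_{i,t},\theta^*)\le K(d+x)/t$$

outside a set of prior mass at most $e^{-x}$. The prior average of this risk is at most $Kd/t$.

(ii) Under the conditions of Theorem 3, the asymptotic covariance is the centralized one, $\mathcal I_c^{-1}$.

(iii) For every $n$ and $d$, there is a model satisfying (LC) in which, for all $t\ge d$, every estimator based on all $nt$ signals has prior-averaged risk at least $cd/t$ under the loss in (i).

*Proof:* Assumption (G) holds and $a_j=1/4$, so (i) and (ii) follow from Theorems 1 and 3.

For (iii), take the prior $\mathcal N(0,I_d)$ and signals $\mathcal N(\theta,nI_d)$. The loss is

$$n\big(1-e^{-|\theta-\theta^*|^2/(8n)}\big)\ge1-e^{-|\theta-\theta^*|^2/8}.$$

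The posterior is Gaussian with covariance $I_d/(t+1)$. The posterior expectation of the right side is smallest when $\theta$ is the posterior mean. There it equals $1-\big(1+\frac1{4(t+1)}\big)^{-d/2}$, which is at least $cd/t$. ∎

To use these gains, agent $j$ needs $z_j$ and a common upper bound on $T$. For doubly stochastic weights the gain is simply $n/4$.

The last result explains two features of Theorem 1. Its examples depend on $t$, so they are compatible with limit theorems for a fixed model. Part (a) adapts ideas from overfitting examples in stochastic convex optimization [23], [24].

*Proposition 2:* Let $n=L=1$ and $t\ge2$, and let $\pi$ be uniform on the closed unit disk $\Theta\subset\mathbb R^2$.

(a) For every $\varepsilon\in(0,1)$, there is an identifiable model with finitely many signal values and smooth, positive, log-concave likelihoods in which every mode $\tilde\theta$ of the belief at time $t$ satisfies

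$$\mathbb E_{\theta^*}h^2(\tilde\theta,\theta^*)\ge1-\varepsilon\qquad\text{whenever }|\theta^*|\le1-\varepsilon .$$

(b) For every $\lambda\in(0,1/2]$, there is a model satisfying (LC) in which, under $\theta^*=0$, with probability at least $1/3$ the mean is defined and $h^2(\hat\theta_{1,t},0)\ge1/100$.

## VI. Conclusions

Log-concavity of the likelihoods and the prior is enough for geometric averaging of beliefs to reach the centralized order $d/t$ in squared Hellinger risk, outside a set of parameters of exponentially small prior mass. The agents must choose their gains suitably, average their log-beliefs over a window as long as the hitting time, and report means. In regular models the same procedure is asymptotically efficient. Our bounds are in expectation, and they assume exact exchange of beliefs. Exponential tail bounds and finite representations of beliefs remain to be studied.

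## Appendix: Omitted Proofs

We use the following facts. In the first three, $p$ is a log-concave probability density on $\mathbb R^d$.

- **(F1)** Every closed halfspace containing the mean of $p$ has mass at least $1/e$ [25, Lemma 5.12]. Hence a convex set of mass greater than $1-1/e$ contains the mean in its interior.
- **(F2)** A linear functional with standard deviation $\sigma>0$ under $p$ has density at most $1/\sigma$ [25, Lemma 5.5].
- **(F3)** (KLS inequality [15, Theorem 1.1], [16].) If $p$ has identity covariance, then $\operatorname{Var}_p\varphi\le Kp[|\nabla\varphi|^2]$ for every Lipschitz $\varphi$.
- **(F4)** Integrating out some variables of a log-concave function gives a log-concave function [26].

Fact (F3) is used once, in Lemma 5, and our bounds are linear in its constant. By [17], that constant is at most $K\log(2d)$, independently of [15], [16].

*Proof of Lemma 1:* Let $\eta$ be the vector of expected hitting times of state $j$, so that $0\le\eta\le T$. First-step analysis and the return-time formula give $e_j/z_j=\mathbf 1+W\eta-\eta$, where $e_j$ is the $j$th coordinate vector. Multiplying by powers of $W$ and telescoping, we find

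$$\Big|\sum_{r=b}^{b+m-1}[W^r]_{ij}-mz_j\Big|\le Tz_j\qquad(b\ge0,\ m\ge1).$$

The sum defining $\alpha_{j\tau}$ contains at most $L$ consecutive powers. Thus $\alpha_{j\tau}\le\lambda_j\min\{1,z_j(1+T/L)\}\le1/2$. Moreover,

$$\sum_\tau\alpha_{j\tau}=\frac{\lambda_j}L\sum_{t'=t-L+1}^t\ \sum_{r=0}^{t'-1}[W^r]_{ij}\ge a_j(t-L-T).\qquad∎$$

*Proof of Lemma 2:* For $0<\beta<1$, integrate $p(\beta y+(1-\beta)\theta)\ge p(y)^\beta p(\theta)^{1-\beta}$ over $\theta$, and take the supremum over $y$. This gives $p[(\sup p/p)^\beta]\le(1-\beta)^{-d}$. The first claim is the case $\beta=1/2$. The second follows from Jensen's inequality as $\beta\to0$. ∎

The proof of Lemma 3 needs a dilation inequality for convex sets that may be asymmetric.

*Lemma 5:* Let $\rho$ be a finite measure with log-concave density, and let $C$ be convex with $\rho(C)>0$. Suppose that $\rho(C\cap P)\ge\rho(C)/6$ for every closed halfspace $P$ containing $0$. Then

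$$\frac{\rho(C^c)}{\rho(\mathbb R^d)}\le K\,\frac{\rho(2C\setminus C)}{\rho(C)} .$$

*Proof:* The hypothesis forces $0\in\operatorname{int}C$. So $r\mapsto\rho(rC)$ is continuous and increases to $\rho(\mathbb R^d)$. Let $C'=\mathbb R^d$ if $\rho(\mathbb R^d)\le2\rho(C)$. Otherwise let $C'=rC$, where $\rho(rC)=2\rho(C)$. Let $p$ be the normalized restriction of $\rho$ to $C'$. It is log-concave, and

$$p(C^c)=\min\{1/2,\ \rho(C^c)/\rho(\mathbb R^d)\}. \tag{9}$$

After a linear change of variables, $p$ has identity covariance. For a unit vector $v$, the hypothesis and (F2) give

$$\tfrac1{12}\le p\big(C\cap\{v'\theta\ge0\}\big)\le\sup_{\theta\in C}v'\theta .$$

Thus $C$ contains the open ball of radius $1/12$ about $0$. Every point at distance less than $1/12$ from $C$ therefore lies in $C+C=2C$.

The function $\varphi=\min\{1,12\operatorname{dist}(\cdot,C)\}$ equals $0$ on $C$ and $1$ outside $2C$. Put $\delta=\rho(2C\setminus C)/\rho(C)$, so that $p(2C\setminus C)\le\delta$. By (F3),

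$$\tfrac12\big(p(C^c)-\delta\big)\le p(C)\,p\big((2C)^c\big)\le\operatorname{Var}_p\varphi\le144K\delta .$$

The result follows from (9). ∎

*Proof of Lemma 3:* Translate so that $\mu$ has mean $0$. By (F1), every $u_k$ is finite near $0$, and hence has an affine minorant. By Lemma 2, $U$ is $\mu$-integrable, so every $u_k$ is too. Put $b_k=u_k(0)$ and $D_k=\mu[u_k]-b_k$. Jensen's inequality and Lemma 2 give

$$D_k\ge0,\qquad\sum_kD_k=\mu[U]-U(0)\le d . \tag{10}$$

*Step 1: dilating the terms separately.* For $r\in(0,\infty)^{m+1}$, define

$$\phi(r)=\log\int\exp\Big(-\sum_{k=0}^mr_k\big(u_k(\theta/r_k)-b_k\big)\Big)d\theta .$$

Each summand is jointly convex in $(\theta,r_k)$ and nonincreasing in $r_k$. So $\phi$ is concave, by (F4), and nondecreasing in each coordinate. On the diagonal,

$$\phi(\beta\mathbf 1)=d\log\beta+\log\int e^{-\beta(U-U(0))} .$$

This is finite because log-concave densities have exponential tails. By monotonicity, $\phi$ is finite everywhere.

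Let $J$ be a supergradient of $\phi$ at $\mathbf 1$. Its coordinates are nonnegative. For $\beta<1$, Jensen's inequality and (10) give

$$(\beta-1)\sum_kJ_k\ge\phi(\beta\mathbf 1)-\phi(\mathbf 1)=d\log\beta+\log\mu\big[e^{(1-\beta)(U-U(0))}\big]\ge d\log\beta .$$

Letting $\beta\uparrow1$, we obtain

$$\sum_kJ_k\le d . \tag{11}$$

In view of (10) and (11), it suffices to prove, for each $k\ge1$, that

$$\mu_{-k}[\min\{u,1\}]\le\mu[u]+K\varepsilon, \tag{12}$$

where $u=u_k$, $Q=\mu[q(u)]$ and $\varepsilon=J_k+D_k+Q$.

Note that $\mu[|u|]\le\sqrt Q+Q$. If $\varepsilon\ge\varepsilon_0$ for a fixed universal $\varepsilon_0>0$, then $1-\mu[u]\le2+2Q\le K\varepsilon$, and (12) holds. We may therefore assume that $\varepsilon$ is smaller than any required universal constant. In particular, $|b_k|\le D_k+\mu[|u|]\le1/4$.

*Step 2: little mass appears upon deletion.* Let $\rho$ be the multiple of $\mu_{-k}$ for which $\mu=e^{-u}\rho$, and let $C=\{u\le1/4\}$. Since $\mu(|u|>1/4)\le16Q$ and $\rho(C)=\mu[e^u\mathbf 1_C]$, we have

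$$|\rho(C)-1|\le2\mu[|u|]+16Q\le K\sqrt\varepsilon . \tag{13}$$

By (F1), every closed halfspace $P$ containing $0$ satisfies

$$\rho(C\cap P)\ge e^{-1/4}(1/e-16Q)\ge\rho(C)/6 .$$

So Lemma 5 applies to $\rho$ and $C$.

Put $\tilde u(\theta)=2u(\theta/2)-b_k$. Convexity gives $\tilde u\le u$, and $\tilde u\le3/4$ on $2C$. The supergradient inequality $\phi(\mathbf 1+e_k)\le\phi(\mathbf 1)+J_k$ says that $\rho[e^{-\tilde u}]\le e^{J_k}$. Therefore

$$(e^{-3/4}-e^{-1})\,\rho\big(2C\cap\{u>1\}\big)\le\rho\big[e^{-\tilde u}-e^{-u}\big]\le e^{J_k}-1\le2J_k .$$

Also $\rho(1/4<u\le1)\le16eQ$. Thus $\rho(2C\setminus C)\le K\varepsilon$, and Lemma 5 yields

$$\mu_{-k}(C^c)\le K\varepsilon . \tag{14}$$

*Step 3: comparing the expectations.* Write $\mu_{-k}=\kappa\rho$, where $\kappa=\mu_{-k}(C)/\rho(C)$. By (13) and (14), $\kappa\le2$ and $|\kappa-1|\le K\sqrt\varepsilon$. Every real $u$ satisfies $ue^u\mathbf 1_{\{u\le1/4\}}\le u+2q(u)$. Hence

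$$\mu_{-k}[\min\{u,1\}]\le\mu_{-k}(C^c)+\kappa\big(\mu[u]+2Q\big).$$

Since $|\mu[u]|\le2\sqrt\varepsilon$, the right side is at most $\mu[u]+K\varepsilon$. This proves (12). ∎

*Proof of Lemma 4:* Let $v=\mu[(1-g)^2]$ and $\gamma=g(\bar\theta)$. Since $\mu[g]\le1+\sqrt v$, the claim is immediate when $v$ exceeds a fixed universal constant. Assume then that $v$ is small and that $\gamma<\mu[g]\le1+\sqrt v$.

The convex set $\{g>0\}$ has mass at least $1-v$, so by (F1) it contains $\bar\theta$ in its interior. Hence $g\le\gamma e^Y$ for some affine function $Y$ with $Y(\bar\theta)=0$. Its standard deviation $\sigma$ under $\mu$ is positive, because $\gamma<\mu[g]$. By (F1) and (F2),

$$\mu(Y\le-\sigma/6)\ge1/e-1/6>1/5 .$$

On this event $g\le\gamma e^{-\sigma/6}$, so $\gamma e^{-\sigma/6}\ge1-\sqrt{5v}$. It follows that $\gamma\ge1/2$ and $\sigma\le K\sqrt v$. Finally,

$$g\le\min\{g,2\}+(1-g)^2\le\gamma\min\{e^Y,4\}+(1-g)^2\le\gamma(1+Y+2Y^2)+(1-g)^2 .$$

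Integration gives $\mu[g]\le\gamma+2\gamma\sigma^2+v\le\gamma+Kv$. ∎

*Proof of Proposition 2:* (a) Fix a large integer $M$, and choose vectors $c_1,\dots,c_M\in\mathbb R^2$ in general position. For a generic choice they span $\mathbb R^2$, and the signed sums $\sum_{k\in S}y_kc_k$, with $|S|=t$ and $y_k=\pm1$, are nonzero and have distinct directions. Let $\mathcal U$ be the set of corresponding unit vectors, and let $S(v)$ be the index set that produces $v\in\mathcal U$. Choose $\delta<\varepsilon/2$ so that the caps $\{\theta\in\Theta:v'\theta\ge1-2\delta\}$, $v\in\mathcal U$, are disjoint.

A signal is a triple $(k,y,r)$, with $k$ uniform on $\{1,\dots,M\}$. Given $k$, the other two coordinates are independent:

- The sign $y$ has probability $1/(1+e^{-\beta yc_k'\theta})$.
- The label $r$ takes values in $\{0\}\cup\{v\in\mathcal U:k\notin S(v)\}$. Its probabilities are proportional to $1$ for $r=0$, and to $e^{\kappa(v'\theta-1+\delta)}$ for $r=v$.

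For $\beta,\kappa>0$, these likelihoods are smooth, positive and log-concave. The signs identify $\theta$.

With probability at least $1-t^2/M$, the observed indices are distinct. Let $v$ be the direction of their signed sum, and put $C_v=\{\theta\in\Theta:v'\theta\ge1-\delta/2\}$. As $\beta\to0$, the log-likelihood of the signs, centered and divided by $\beta$, converges uniformly to a positive multiple of $v'\theta$. There are finitely many samples. So we can fix $\beta$ such that, for each such sample, this log-likelihood at $v$ exceeds its supremum outside $C_v$.

Now let $\kappa\to\infty$. Uniformly over $|\theta^*|\le1-\varepsilon$, all observed labels are $0$ with probability tending to one. Their log-likelihood is nonpositive everywhere. At $\theta=v$ it tends to zero, because $v$ is not an available label for any observed index, and the other caps do not contain $v$. Thus every mode lies in $C_v$ for large $\kappa$.

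Under $\theta\in C_v$, a new signal with index outside $S(v)$ has label $0$ with probability at most $e^{-\kappa\delta/2}$. Under $\theta^*$, that probability tends to one. Hence $h^2(\theta,\theta^*)\ge1-t/M-o(1)$ on $C_v$. Taking $M$ large, and then $\kappa$ large, proves (a).

(b) Let $M=\lceil e^\kappa\rceil$. Partition $\Theta\setminus\{0\}$ into $M$ congruent half-open convex sectors $C_k$, with unit bisectors $v_k$. With probability $1-1/t$, the signal is drawn from $\mathcal N(\theta,I_2)$. Otherwise it is a symbol $(k,\pm)$, with conditional probabilities

$$\ell(k,+|\theta)=M^{-1}e^{\kappa v_k'\theta}\,\mathbf 1_{C_k\cup\{0\}}(\theta),\qquad \ell(k,-|\theta)=\big(1-M^{-1}e^{\kappa v_k'\theta}\big)\mathbf 1_{C_k}(\theta).$$

These functions are log-concave and sum to one at every $\theta\in\Theta$.

Under $\theta^*=0$, with probability $(1-1/t)^{t-1}\ge1/e$, exactly one symbol is observed, and it has the form $(k,+)$. The belief is then supported on $C_k\cup\{0\}$. It is proportional there to $e^{\lambda\kappa v_k'\theta}$ times a Gaussian factor that does not depend on $\kappa$. As $\kappa\to\infty$, the value of $v_k'\hat\theta_{1,t}$ therefore tends to one. For large $\kappa$, we have $|\hat\theta_{1,t}|\ge1/2$ with probability at least $1/3$. On that event, the Gaussian signals alone give

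$$h^2(\hat\theta_{1,t},0)\ge\tfrac12(1-e^{-1/32})>1/100 .\qquad∎$$
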